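# Gradient Methods Are Optimal on Explicit Problems Unless Finding Amortizes to Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

*We ask whether an algorithm that reads the program computing an objective can minimize it faster than a gradient method. Let $s$ be the cost of one evaluation by a randomized program with negligible error. Let $T$ be the classical iteration count: $\epsilon^{-2}$ for Lipschitz convex functions, $\sqrt\kappa$ for smooth strongly convex functions, and $\kappa$ for non-suspect (Polyak–Łojasiewicz) error surfaces. We assume only that some polynomial-time search problem, whose unique solutions can be checked in almost linear time, has superlinear amortized exponent on batches of polynomial size. Then, for any $\delta>0$, no algorithm solves all instances of any of the three classes in time $s^{1+o(1)}T^{1-\delta}$, even in the amortized sense. A converse holds for instances with a known minimum value, quadratic growth and a minimizer on a binary grid: if the assumption fails, their amortized cost does not depend on $T$. For such instances the amortized exponent of $T$ is therefore, unconditionally, either zero or one.*

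**Index Terms-** Computational complexity, gradient descent, acceleration, amortization, suspiciousness.

## 1. Introduction

The cost of a gradient method is the number of iterations times the cost of one iteration. Frasconi, Gori, Fanelli and Protasi [11] proposed that on well-shaped, or *non-suspect*, error surfaces this product is the complexity of the problem itself, so that no algorithm of any kind improves on Backpropagation. Their lower bound rests on the need to look at $m$ weights and $n$ examples. This yields $m+n$ rather than $mn$, and it does not address the growth of the number of epochs with the condition number.

The classical optimality theorems do not close this gap. They cover convex functions [14, 15, 20] and non-convex ones [7, 22], but they treat the objective as an oracle. A real algorithm holds the program and the data, and might share work between iterations or skip them altogether. For explicit objectives, finding stationary points to exponential precision is known to be hard [10, 12], and one gradient can be hard to compute quickly [5]. These results do not determine the exponent of the iteration count, and we know of no published result that does so for explicit convex functions.

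In this paper we show that the oracle exponents are the true ones for the subgradient method, for Nesterov's accelerated method, and for gradient descent on non-suspect surfaces. The objectives are given by randomized programs with negligible error, and optimality is meant up to factors $s^{o(1)}T^{o(1)}$. The hypothesis is that finding is polynomially harder than checking in the amortized sense, by any exponent however small. It involves no cryptography and no guess about the exact complexity of any problem. This matters because several tight conjectures, including 3SUM, APSP and SETH, were refuted in 2026 [4, 18]. On a subclass that contains all our hard instances, the hypothesis is also necessary for the amortized bound.

An oracle lower bound hides $T$ directions and releases one per query. A program cannot store these directions, since it can be read. Nor can it compute them all, since it would then be as slow as the optimization. We let each direction encode the solutions of search problems. The program recovers, by list decoding, the solutions that the query point already carries, checks them, and solves just one new problem. A faster optimizer would then improve every batch algorithm for the search problem, including an almost optimal one.

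Our hard functions adapt the chains of [7, 14, 15, 20, 22]. Nearly orthogonal vectors built from polynomials come from [9], and their combination with list recovery is familiar in sparse recovery [16]. Proofs of work that resist amortization were obtained in [6] from the protocol of [19], which we also use in Proposition 1. Amplifying a weak lower bound by a self-reduction is in the spirit of [3].

## 2. Explicit problems and amortized cost

Algorithms run on a random access machine with logarithmic word size. They may be randomized, and they succeed with probability at least $2/3$ unless stated otherwise. The norm $|\cdot|$ is Euclidean.

**Definition 1** *An evaluator of cost $s$ for a function $E$ of $d\le s$ variables is a program of length at most $s$, data included, with the following property. Let $b\ge\log s$, and let $W$ be a point of the domain whose coordinates have at most $b$ binary digits. The program stops within $sb^{c}$ steps and, with probability at least $1-2^{-b}$, returns $E(W)$ and a (sub)gradient at $W$ to within $2^{-b}$. Here $c$ is a fixed, sufficiently large constant.*

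An *instance* consists of an evaluator, its cost $s$, an accuracy $\epsilon$, and the parameters of one of the following classes. To *solve* it is to output a point with $E(W)\le\min E+\epsilon$.

| Class | Promise on $E$ | $T$ |
|---|---|---|
| **Lip** | convex on the unit ball, subgradients of norm at most 2 | $\epsilon^{-2}$ |
| **SC** | $L$-Lipschitz gradient, $\mu$-strongly convex on $\mathcal R^d$ | $\sqrt{L/\mu}$ |
| **NS** | $L$-Lipschitz gradient, $\lVert\nabla E\rVert^2\ge2\mu(E-\min E)$ on $\mathcal R^d$ | $L/\mu$ |

We write $\kappa=L/\mu$, and require $L$, $1/\mu$, $1/\epsilon$ and $E(0)-\min E$ to be at most $s$. The last class is a global form of the non-suspiciousness of [11], expressed in norm. The gradient stays away from zero as long as the error is not small, so any starting point can serve as the initialization.

The subgradient method, the accelerated method and gradient descent, respectively, solve these instances in time $sT(\log s)^{O(1)}$ [13, 15]. Precision $b=O(\log s)$ is enough for the standard analyses (see also [8]).

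**Definition 2** *An instance is exact if $\min E=0$, if the minimum is attained at a point $W^*$ whose coordinates are multiples of $2^{-\lceil\log s\rceil}$ of magnitude at most $s$, and if $E(W)\ge|W-W^*|^2/s$ throughout the domain.*

**Definition 3** *A number $e\ge0$ is attainable for a set of instances if, for every $\eta>0$, there are an integer $C\ge0$ and an algorithm that solves any list of $s^C$ of these instances, having common parameters, in time $O(s^{C+1+\eta}T^e)$. The amortized exponent of the set is the infimum of the attainable numbers.*

An algorithm for single instances corresponds to $C=0$. The gradient methods therefore show that the amortized exponent is at most one.

**Definition 4** *A checkable problem $\Pi$ assigns to each admissible string $z$ of length $N$ a single key $k(z)\in\{0,1\}^N$, in such a way that*

1. *given an admissible $z$ and any $k$, one can decide whether $k=k(z)$ in time $N^{1+o(1)}$;*
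2. *$k(z)$ can be computed in time $N^{O(1)}$.*

*Its exponent $a(\Pi)$ is the infimum of the numbers $a\ge1$ for which, for some integer $C\ge 0$, the keys of any list of $N^C$ admissible strings of length $N$ can be computed in time $O(N^{C+a})$.*

**Gap Hypothesis** *Some checkable problem has $a(\Pi)>1$.*

Consider, for example, circuits of size $N$ with $100\log N$ inputs and exactly one satisfying assignment. If the hypothesis fails, a sufficiently long polynomial list of unrelated circuits of this kind can be solved in time $N^{1.01}$ per circuit. This is hardly more than the time needed to test one of the $N^{100}$ candidates.

## 3. Error surfaces in chain form

Let $v_1,\dots,v_J\in\mathcal R^d$ be orthonormal. Put $y_i=v_i\cdot W$ and $\langle W\rangle=\max(1,|W|)$.

**Definition 5** *A function $E(W)=F(y_1,\dots,y_J,|W|)$ is a chain with threshold $\theta$ if, for $0\le i\le J-2$,*

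$$|y_j|<\theta\langle W\rangle\ \text{ for all } j>i\quad\Longrightarrow\quad E(W)=F(y_1,\dots,y_{i+1},0,\dots,0,|W|).\tag{1}$$

The condition on the left is open. Hence, where it holds, a (sub)gradient of $E$ can also be computed from $v_1,\dots,v_{i+1}$ alone.

**Lemma 1** *Let $J\ge4$ be a power of 4. Each of the three classes contains a chain, given by an explicit $F$ that does not depend on the $v_i$, together with an accuracy $\epsilon$, such that:*

1. *$T=\Theta(J)$, and $L$, $1/\mu$, $1/\epsilon$, $1/\theta$, $E(0)$ are at most $J^{O(1)}$;*
2. *$\min E=0$ is attained at $W^*=\sum_i y_i^*v_i$, the $y_i^*$ are multiples of $1/(4J^{3/2})$, and $E(W)\ge J^{-O(1)}|W-W^*|^2$;*
3. *$E(W)\le\epsilon$ implies $|W|\le2J^{3/2}$ and $y_J\ge2\theta\langle W\rangle$.*

*Proof:* We treat the classes in turn.

**Lip.** Let $\theta=1/(8J^{3/2})$, $y_i^*=2\theta(4J-i)$ and $\lambda=1/\sum_iy_i^*$. Then $3/(4\sqrt J)\le y_i^*<1/\sqrt J$, so $|W^*|<1$ and $1/\sqrt J<\lambda<1$. On the unit ball put

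$$E(W)=\max_i\,(y_i^*-y_i)+\frac\lambda2\left(|W|^2-|W^*|^2\right).\tag{2}$$

This function is $\lambda$-strongly convex, and its subgradients $-v_i+\lambda W$ have norm at most 2. At $W^*$ all terms of the maximum are equal. The convex combination of these subgradients with weights $\lambda y_i^*$ then vanishes, which gives item 2.

Consecutive $y_i^*$ differ by $2\theta$. Under the condition in (1), the terms with index at least $i+2$ are thus strictly smaller than term $i+1$, both before and after truncation. So $E$ is a chain.

Finally, $\lambda|W^*|^2\le\max_i y_i^*<1/\sqrt J$, and therefore $E(W)\ge1/(4\sqrt J)-y_J$. With $\epsilon=1/(10\sqrt J)$, every solution has $y_J\ge3/(20\sqrt J)\ge2\theta$, and $T=100J$.

**SC.** Let $\lambda=1/(2J^2)$, $R=12J^3$, $y_0=J+1$ and $y_i^*=J+1-i$. Let $w_i=\lambda(J+1-i)(J+2-i)$, so that $0<w_i\le1$ for $1\le i\le J$ and $w_{J+1}=0$. Put

$$\varrho(W)=\tfrac12\sqrt{1+(|W|/R-1)_+^2},\qquad g_i=(y_{i-1}-y_i-\varrho)_+,$$

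$$E(W)=\frac12\sum_{i=1}^Jw_ig_i^2+\frac\lambda2|W|^2-\text{const},\tag{3}$$

where the constant makes $E(W^*)=0$. We have $\varrho\ge\langle W\rangle/(3R)$. With $\theta=1/(6R)$, the condition in (1) makes $g_j$ vanish for $j\ge i+2$, both before and after truncation. So $E$ is a chain.

The gradient of $E$ is locally Lipschitz, and almost everywhere

$$\nabla^2E=\lambda I+\sum_{g_i>0}w_i\nabla g_i\nabla g_i'-\Big(\sum_iw_ig_i\Big)\nabla^2\varrho.$$

Since $|\nabla\varrho|\le1/(2R)$, the middle term is positive semidefinite with norm at most $8+J/(2R^2)$. The last term vanishes for $|W|<R$. For $|W|>R$ we have $\|\nabla^2\varrho\|\le1/(R|W|)$ and

$$\sum_iw_ig_i\le J+1+2\sqrt J\,|W|\le3\sqrt J\,|W|,$$

so its norm is at most $3\sqrt J/R\le\lambda/2$. Hence we may take $\mu=\lambda/2$ and $L=9$, which gives $T=6J$.

Near $W^*$ we have $\varrho=1/2$, and at $W^*$ every $g_i$ equals $1/2$. Consequently

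$$\nabla E(W^*)=\sum_i\Big(\lambda y_i^*-\frac{w_i-w_{i+1}}2\Big)v_i=0.$$

Item 2 follows by strong convexity. With $\epsilon=\mu/8$, every solution lies within $1/2$ of $W^*$. Since $y_J^*=1$ and $|W^*|\le J^{3/2}$, item 3 follows.

**NS.** Let $\psi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by 0 on the left and by 1 on the right. It is of class $\mathcal C^2$, with $0\le\psi'\le2$. Put

$$\sigma(t)=\psi(4t-1),\qquad\phi(t)=\int_{-\infty}^t\psi(u+2)\,\psi(3-u)\,du.$$

Then $0\le\phi\le4$, $0\le\phi'\le1$, $\phi'=1$ on $[-1,2]$, and $\phi(1)=5/2$. With $y_0=1$, $y_i^*=1$ and $R=100\sqrt J$, let

$$E(W)=\frac{|W|^2}2+2J-\chi\Gamma,\qquad\chi=\psi\Big(2-\frac{|W|^2}{R^2}\Big),\qquad\Gamma=\sum_{i=1}^J\sigma(y_{i-1})\phi(y_i).\tag{4}$$

Take $\theta=1/(600\sqrt J)$. If $|W|\ge\sqrt2R$, then $\chi=0$. Otherwise $\theta\langle W\rangle<1/4$, and $\sigma$ vanishes below $1/4$. So $E$ is a chain.

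We have $0\le\Gamma\le4J$ and $|\nabla\Gamma|\le33\sqrt J$, and in the coordinates $y$ the Hessian of $\Gamma$ is tridiagonal with bounded entries. Also $|\nabla\chi|\le6/R$ and $\|\nabla^2\chi\|=O(R^{-2})$. It follows that $L$ is an absolute constant and that $|\nabla(\chi\Gamma)|\le34\sqrt J$. We claim that

$$|\nabla E(W)|\ge\frac{|W-W^*|}{202\sqrt J}\quad\text{for every }W.\tag{5}$$

If $|W|\ge R$, then $|\nabla E|\ge|W|-34\sqrt J\ge|W-W^*|/2$. If $|W|<R$, then

$$v_i\cdot\nabla E=y_i-\sigma(y_{i-1})\phi'(y_i)-\sigma'(y_i)\phi(y_{i+1}),$$

the last term being absent for $i=J$. Two cases remain.

- Some $y_i$ is at most $1/2$. For the first such $i$ we have $\sigma(y_{i-1})=1$, so $v_i\cdot\nabla E\le y_i-\phi'(y_i)\le-1/2$. This gives (5), because $|W-W^*|\le101\sqrt J$.
- Every $y_i$ exceeds $1/2$. Then $|v_i\cdot\nabla E|=|y_i-\phi'(y_i)|\ge|y_i-1|$. Moreover $\nabla E$ and $W$ have the same component orthogonal to the $v_i$. Hence $|\nabla E|\ge|W-W^*|$.

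Since $E$ is coercive, (5) shows that $W^*$ is its only stationary point and its minimizer, and $E(W^*)=0$. Combining (5) with $E\le\frac L2|W-W^*|^2$ gives the inequality that defines **NS**, with $\mu=1/(202^2LJ)$. That inequality implies $E\ge\frac\mu2|W-W^*|^2$ [13]. With $\epsilon=\mu/8$, every solution lies within $1/2$ of $W^*$, and item 3 follows. $\diamond$

## 4. Encoding keys in the chain

We need directions from which a key can be read off as soon as the weights correlate with them even slightly. The keys will be long, so the overhead must be nearly linear in their length.

We use Sudan's list recovery theorem [17], with the running time due to Alekhnovich [2]. *Let $q$ be a power of two, let $h\le q$, and for each $t\in\mathbb F_q$ let a set of at most $w$ field elements be given. At most $2\sqrt{wq/h}$ polynomials of degree below $h$ take a value in the $t$-th set at more than $2\sqrt{hwq}$ points $t$. They can be listed in time $q\,(wq\log q/h)^{O(1)}$.*

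**Lemma 2** *For $K\ge2$ and $0<\theta<1/2$ there are unit vectors $u_k\in\mathcal R^p$, indexed by $k\in\{0,1\}^K$, with $p\le K(\theta^{-1}\log K)^{O(1)}$ and the following properties.*

1. *Their nonzero entries all equal the same number $2^{-j}$, where $4^j\le p$. Each $u_k$ is computable in time $K(\theta^{-1}\log K)^{O(1)}$.*
2. *Given $z\ne0$ with $b$-digit coordinates, one can compute in time $K(\theta^{-1}b\log K)^{O(1)}$ a list of $\theta^{-O(1)}$ strings that includes every $k$ with $|u_k\cdot z|\ge\theta|z|$.*

*Proof:* We describe a step that lengthens the messages, and apply it twice. Let $q$ be the least power of 4 exceeding $64hw/\theta^4$. Suppose we have unit vectors $\tilde u_x$, $x\in\mathbb F_q$, that can be decoded at threshold $\theta/2$ with lists of size at most $w$. Regard a string of $h$ bits as the coefficients of a polynomial $P$ over $\mathbb F_q$, and set

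$$u_P=q^{-1/2}\,(\tilde u_{P(t)})_{t\in\mathbb F_q}.$$

Let $z=(z_t)_t$ have norm one, and suppose $|u_P\cdot z|\ge\theta$. Call $t$ good if $z_t\ne0$ and $|\tilde u_{P(t)}\cdot z_t|\ge\frac\theta2|z_t|$. Since $\sum_t|z_t|\le\sqrt q$, the other positions contribute at most $\theta/2$ to $|u_P\cdot z|$. If there are $g$ good positions, they contribute at most $\sqrt{g/q}$. Hence

$$g\ge\theta^2q/4>2\sqrt{hwq}.$$

Decode each nonzero $z_t$ and apply list recovery. The resulting list contains $P$. Its size is at most $2\sqrt{wq/h}\le32w/\theta^2$, a bound that does not depend on $h$.

Start from the standard basis. At threshold $\theta/4$ it is decoded by inspection, with lists of size at most $16/\theta^2$. One step gives threshold $\theta/2$ and lists of size $O(\theta^{-4})$, for any message length. A second step, with $h=K$, uses a field of size $q_2=O(K\theta^{-8})$. The first step is therefore needed only for $h=\log q_2$, and uses a field of size $q_1=(\theta^{-1}\log K)^{O(1)}$.

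The dimension is $q_2q_1^2$, and the nonzero entries equal $(q_1q_2)^{-1/2}$. Fast multipoint evaluation and the quoted theorem give the running times. $\diamond$

**Lemma 3** *There is an absolute constant $c_0\ge1$ with the following property. Let $J\ge4$ be a power of 4, and let $k_1,\dots,k_J\in\{0,1\}^K$. Suppose we are given a program of length $O(Jt_c)$ that computes $k_i$ from $i$ in time $t_s$, and that decides from $(i,k)$ whether $k=k_i$ in time $t_c\ge K\ge2$. Let $s$ be at least a sufficiently large constant times*

$$t_s+t_c\,(J\log t_c)^{c_0}.\tag{6}$$

*Then, for each of the three classes, one can write in time $O(s)$ an exact instance with cost $s$ and $T=\Theta(J)$. All the keys can be recovered from any solution of this instance in time $s(\log s)^{O(1)}$.*

*Proof:* Take the chain of Lemma 1, with its threshold $\theta$, and the vectors of Lemma 2 for strings of length $JK$. Divide the weights into $J$ blocks of dimension $p$. Let $v_i$ be supported on block $i$, where it equals the vector that encodes

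$$(k_1,\dots,k_i,0,\dots,0).\tag{7}$$

The $v_i$ are orthonormal. The function $E$ is thus fixed by the keys, and it satisfies the promise of its class on the whole domain.

On input $W$, the evaluator proceeds as follows.

1. It list-decodes every nonzero block of $W$.
2. For each string listed for block $j$, it tests whether the string has the form (7) with the correct keys $k_1,\dots,k_j$.
3. It lets $i$ be the largest index for which a string was accepted, with $i=0$ if there is none. It now knows $k_1,\dots,k_i$.
4. If $i<J$, it computes the single key $k_{i+1}$.
5. It builds the directions whose keys it knows and evaluates $E$ and a (sub)gradient. If $i\le J-2$, it uses the right-hand side of (1).

Every randomized call is repeated $O(b+\log s)=O(b)$ times and decided by majority. With probability at least $1-2^{-b}$, all the results are correct.

In that event, consider any $j>i$. The true string (7) for block $j$ was not listed, since it would have been accepted. By Lemma 2, $|y_j|<\theta\langle W\rangle$. Thus (1) applies and the output is correct.

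Step 4 takes time $O(bt_s)$. The other steps involve $J^{O(1)}$ tests, encodings and decodings, and the explicit formulas (2)–(4). Together they take time $t_c(Jb\log t_c)^{O(1)}$. The evaluator therefore has cost $s$ when $c_0$ is large enough.

The coordinates of $W^*$ are dyadic, with denominator at most $4J^{3/2}\sqrt p$. Together with items 1 and 2 of Lemma 1, this shows that, again for $c_0$ large enough, the parameters are at most $s$ and the instance is exact.

By item 3 of Lemma 1, a solution still satisfies $y_J\ge\theta\langle W\rangle$ after its coordinates are rounded to $O(\log s)$ digits. Steps 1 and 2, applied to the last block, then return $k_1,\dots,k_J$. $\diamond$

The nesting in (7) is essential. It ensures that every point, including those that no gradient method would visit, carries an initial segment of the keys. One new key per evaluation is therefore always enough.

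## 5. The zero–one law and non-suspect loading

**Theorem 1** *Let $\mathcal C$ be any of the classes **Lip**, **SC** and **NS**, with objectives given by evaluators.*

1. *If the Gap Hypothesis holds, then both $\mathcal C$ and the set of its exact instances have amortized exponent one. In particular, for no $\delta>0$ does an algorithm solve all instances of $\mathcal C$ in time $s^{1+o(1)}T^{1-\delta}$.*
2. *If the Gap Hypothesis fails, then the exact instances of $\mathcal C$ have amortized exponent zero.*

*Proof:* For the first part, let $a=a(\Pi)>1$. Suppose that some $e<1$ is attainable for the exact instances of $\mathcal C$. Fix a rational $\gamma$ with $0<\gamma\le(a-1)/(2c_0)$, and put

$$\Delta=\gamma(1-e)/3.$$

Choose a rational $a'$ with $a<a'<a+\Delta$. By Definition 4, for some $C$ there is an algorithm that solves $M=N^C$ instances of $\Pi$ in time $O(MN^{a'})$. Note that $\Delta$ does not depend on $C$.

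Let $J$ be a power of 4 with $N^\gamma\le J<4N^\gamma$. Divide $JM$ instances of $\Pi$ into $J$ groups of $M$, and let $k_i$ be the concatenation of the keys of group $i$. A program that stores these instances computes $k_i$ in time $t_s=O(MN^{a'})$. It tests a candidate for $k_i$ in time $t_c=MN^{1+o(1)}$, by repeating each individual test $O(\log N)$ times. Since

$$t_c(J\log t_c)^{c_0}\le MN^{1+(a-1)/2+o(1)}=o(MN^{a'}),$$

Lemma 3 turns the $JM$ instances into one exact instance of $\mathcal C$, with $s=\Theta(MN^{a'})$ and $T=\Theta(J)$.

Now choose $\eta>0$ with $\eta(C+a')<\Delta$, so that $s^\eta=O(N^\Delta)$. Let $C'$ be the integer that Definition 3 provides for this $\eta$. Given $s^{C'}JM$ instances of $\Pi$, form $s^{C'}$ instances of $\mathcal C$, solve them together, and recover all the keys. Repeating each recovery $O(\log s)$ times makes its error negligible. The time spent per instance of $\Pi$ is

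$$\frac{O(s^{1+\eta}J^e)+s^{1+o(1)}}{JM}\le N^{a'+\Delta-\gamma(1-e)+o(1)}\le N^{a-\Delta+o(1)}.\tag{8}$$

The list has length $N^{O(1)}$. A list whose length is a larger integer power of $N$ can be processed in pieces, each repeated $O(\log N)$ times. Since $a-\Delta>1$, (8) contradicts the definition of $a$. The exponent is therefore at least one, and the gradient methods show that it is at most one.

For the second part, we show that finding $W^*$ for an exact instance of $\mathcal C$ is a checkable problem. Pad the instance and the key to a common length $N=s(\log s)^{O(1)}$. Any grid point of the domain other than $W^*$ has $E\ge1/(4s^3)$, so one call of the evaluator with $b=O(\log s)$ tests a candidate. To compute the key, run the gradient method of the class to accuracy $1/(100s^3)$, which takes polynomial time. The result lies within $1/(10s)$ of $W^*$, and rounding gives $W^*$.

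If the hypothesis fails, this problem has exponent one. Hence, for every $\eta>0$, sufficiently long polynomial lists are solved in time $O(s^{1+\eta})$ per instance, and $e=0$ is attainable. $\diamond$

Thus an improvement of Nesterov's rate by any power of $\kappa$ would remove the dependence on $T$ altogether, in the amortized sense, for the exact instances of all three classes.

The first part also excludes time $s^{1+o(1)}(LR^2/\epsilon)^{1/2-\delta}$ for smooth convex functions with $|W^*|\le R$. On a strongly convex function, such an algorithm run with $\epsilon=\mu R^2/8$ halves the distance to the minimizer. Restarting it $O(\log s)$ times would make $1-2\delta$ attainable for **SC**.

In the hard instances $T=\Theta(s^\alpha)$ for some small $\alpha>0$ that the proof does not specify, and $d\ge J$. The theorem does not exclude faster algorithms confined to other ranges of the parameters.

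We next relate the hypothesis to a studied problem. In Formula-Pair [1] one is given a De Morgan formula $\varphi$ with $D$ leaves and two lists $A,B$ of $\nu$ bit strings. The question is whether $\varphi(x,x')=1$ for some $x\in A$ and $x'\in B$. Orthogonal Vectors is a special case.

**Proposition 1** *If the Gap Hypothesis fails, then Formula-Pair can be solved in randomized time $\nu^{2-\beta}D^{O(1)}$ for some $\beta>0$.*

*Proof:* We use the protocol of Williams [19]. Consider lists of length $r$, and let $\pi$ be the least prime above $4rD$. Arithmetize $\varphi$ as a polynomial $\tilde\varphi$ of degree at most $D$ over $\mathbb F_\pi$. Let $x(t)$ be the vector of polynomials of degree below $r$ whose values at $1,\dots,r$ are the members of $A$. The key is the list of coefficients of

$$Q(t)=\sum_{x'\in B}\tilde\varphi(x(t),x').$$

Its degree is below $rD$, and $Q(j)$ counts the partners of the $j$-th member of $A$. Evaluating $Q$ and a candidate at one random point takes $O(rD)$ field operations, and exposes a wrong candidate with probability at least $3/4$. The key can be computed in polynomial time by interpolation. This defines a checkable problem with $N=rD(\log rD)^{O(1)}$.

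If the hypothesis fails, then for some $C$ lists of $N^C$ such instances are solved in time $O(N^{3/2})$ per instance. Given lists of length $\nu$, take $r=\lfloor\nu^{1/(C+1)}\rfloor$. If $D>r^{1/6}$, exhaustive search already meets the claimed bound.

Otherwise cut both lists into pieces of length $r$. For large $\nu$ this produces at least $r^{2C}\ge N^C$ instances. Solve them in batches, and read off the counts by fast multipoint evaluation. The total time is $(\nu/r)^2r^{7/4+o(1)}=\nu^2r^{-1/4+o(1)}$. $\diamond$

Theorem 1 does not depend on the hardness of Formula-Pair. The proposition only shows that this hardness would suffice.

We finally return to the question of [11]. A loading problem for a parametrical system $\mathcal S$ has error

$$E(W)=\frac1n\sum_{q=1}^n\mathrm{dist}\big(\mathcal S(U_q,W),d_q\big).$$

We assume that each term comes with an evaluator of cost $m$, as a function of the weights on which it depends. An epoch then costs $mn$, up to logarithmic factors. We call the problem *non-suspect with condition number $\kappa$* if $\min E=0$, if $E$ satisfies the promise of **NS** with $L/\mu=\kappa$, and if $L$, $1/\mu$, $1/\epsilon$ and $E(0)$ are at most $mn$.

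**Theorem 2** *Canonical gradient descent solves every such loading problem in time $mn\kappa(\log mn)^{O(1)}$. If the Gap Hypothesis holds, then for no $\delta>0$ and no integer $C\ge0$ does an algorithm solve all those with $n=m^C$ in time $(mn)^{1+o(1)}\kappa^{1-\delta}$. This remains true when $E$ is promised to have a single stationary point.*

*Proof:* Use the forced dynamics of [11] with $\Psi(E)=E$ and step $\tau=1/\kappa$:

$$W_{k+1}=W_k-\tau\,\frac{E(W_k)\,\nabla E(W_k)}{|\nabla E(W_k)|^2}.\tag{9}$$

Smoothness and the inequality $|\nabla E|^2\ge2\mu E$ give

$$E_{k+1}\le E_k-\tau E_k+\frac{L\tau^2}{4\mu}E_k=\Big(1-\frac3{4\kappa}\Big)E_k.$$

Hence $O(\kappa\log mn)$ epochs suffice. Until the accuracy is reached, $|\nabla E|^2\ge2\mu\epsilon$, so logarithmic precision is enough.

For the lower bound, take $n=s^C$ exact instances $E_1,\dots,E_n$ of **NS** with common parameters. Let $W=(W^{(1)},\dots,W^{(n)})$, let $U_q$ specify instance $q$, and set $\mathcal S(U_q,W)=E_q(W^{(q)})$ and $d_q=0$. With the usual distance,

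$$E(W)=\frac1n\sum_qE_q(W^{(q)})$$

has $m=s$ and parameters $L/n$ and $\mu/n$. Its condition number is therefore unchanged, and it has a single stationary point. A point with $E\le\epsilon/n$ solves all $n$ instances. An algorithm as in the statement would thus make an exponent below one attainable, contrary to Theorem 1. $\diamond$

Here $m$ is the cost of processing one example. In the hard problems each example acts on its own block of weights, and $\mathcal S$ is a general parametrical system rather than a multilayer perceptron.

## 6. Conclusions

We have shown that, for objectives given by randomized programs with negligible error, the optimality of three basic gradient methods among all algorithms follows from any polynomial amortized gap between finding and checking unique solutions. On exact instances, their amortized optimality is equivalent to the existence of such a gap. Under the same hypothesis, the product of epochs, examples and cost per example is the complexity of non-suspect loading for general parametrical systems, up to subpolynomial factors.

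The lower bounds are conditional, and the converse covers only batches of exact instances. Whether the converse extends to single instances or to arbitrary minimizers remains open. So does the corresponding question for fixed families such as quadratic functions or fully trainable multilayer perceptrons.

## References

[1] A. Abboud and K. Bringmann. Tighter connections between Formula-SAT and shaving logs. In *ICALP*, 2018.

[2] M. Alekhnovich. Linear Diophantine equations over polynomials and soft decoding of Reed–Solomon codes. *IEEE Transactions on Information Theory*, 51(7):2257–2265, 2005.

[3] E. Allender and M. Koucký. Amplifying lower bounds by means of self-reducibility. *Journal of the ACM*, 57(3), 2010.

[4] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[5] A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In *NeurIPS*, 2017.

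[6] M. Ball, A. Rosen, M. Sabin, and P. N. Vasudevan. Proofs of work from worst-case assumptions. In *CRYPTO*, 2018.

[7] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[8] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

[9] R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23:918–925, 2007.

[10] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 70(1), 2023.

[11] P. Frasconi, M. Gori, S. Fanelli, and M. Protasi. Suspiciousness of loading problems.

[12] P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. In *SODA*, 2017.

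[13] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] H. Ngo, E. Porat, and A. Rudra. Efficiently decodable compressed sensing by list-recoverable codes and recursion. In *STACS*, 2012.

[17] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1):180–193, 1997.

[18] Unpredictability in fine-grained complexity: the linear and quasilinear witness hypotheses. arXiv:2612.19657, 2026.

[19] R. Williams. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. In *CCC*, 2016.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

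[22] P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. In *COLT*, 2023.
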